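# Untrimmed maximum conditional likelihood estimation for single-index models: jointly selected bandwidths and a tail threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator that maximises a leave-one-out kernel conditional likelihood, without trimming, over the index and both bandwidths. We assume covariates with all moments, smooth densities, a nondegenerate target and a kernel with tails of lognormal type. The single-index model need not hold. If the response has tail index $\alpha$, then, up to factors $n^{o(1)}$, both selected bandwidths have order $n^{-\alpha/(6\alpha+4)}$, and the estimator has a linear expansion with remainder at most $n^{-2\alpha/(3\alpha+2)}$. For $\alpha>2$ it is therefore root-$n$ normal, and efficient when the model holds. Examples show that the remainder exponent is exact for every finite $\alpha$, so root-$n$ consistency can fail for every $\alpha<2$.

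*JEL classification:* C13, C14, G22

*Keywords:* likelihood cross-validation, heavy tails, trimming, semiparametric efficiency.

## 1 Introduction

In a single-index conditional distribution model, a response $Y$ depends on covariates $X=(U,Z')'$, with $U$ scalar, through one linear combination:
$$P(Y\le y\mid X)=F(y\mid U+\theta_0'Z).\tag{1}$$
Here $F$ is unknown, and the coefficient of $U$ is set to one for identification. The model is useful for losses and other heavy-tailed responses, whose dependence on the covariates may not show in the mean.

Härdle et al. (1993) proposed choosing the index and the bandwidth by a single least squares criterion, and Delecroix et al. (2006) extended this idea to M-estimation. For (1), Delecroix et al. (2003) obtained efficiency results for a kernel pseudo-likelihood. Bouaziz and Lopez (2010) treated censored responses with a fourth-order kernel and a data-driven bandwidth. These analyses trim the criterion, that is, they discard observations in regions of low density.

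Ma and Zhu (2013) derived the efficient score and an efficient estimator, assuming compactly supported covariates and densities bounded away from zero. Xu et al. (2026) studied a leave-one-out residual likelihood for Gaussian covariates and independent Gaussian-mixture errors, protected by a ridge and a floor. When (1) fails, the likelihood targets the best Kullback–Leibler approximation; see Yin and Cook (2005) and Rosemarin (2012).

Bolancé et al. (2018), hereafter BCG, maximise the untrimmed leave-one-out conditional likelihood jointly over the index and two bandwidths. Their Theorem 3 states asymptotic normality for deterministic bandwidths such that
$$\sqrt n\,h_1^4\to0,\qquad \sqrt n\,h_2^2\to0,\qquad nh_1^6\to\infty.\tag{2}$$
(We read their condition A4 in the form used in their Lemma 5.) This leaves open the behaviour of the estimator that they compute. Tails can be expected to matter: Hall (1987) showed that they govern likelihood cross-validation, and Hall and Morton (1993) showed that they can prevent root-$n$ estimation of entropy.

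Under conditions C1–C4 below, we prove three results.

1. The untrimmed estimator has an expansion that holds simultaneously over a large set of bandwidths, whether or not (1) is true.
2. The joint maximiser is root-$n$ normal when the tail index of $Y$ exceeds two, and it is efficient under (1). Its bandwidths do not satisfy (2).
3. The threshold two cannot be lowered. Moreover, bandwidths satisfying (2) can lose the root-$n$ rate in models where the joint maximiser is efficient.

To our knowledge, this is the first limit theorem for the untrimmed joint maximiser. Our conditions are not nested with those of BCG. We remove the model assumption and the bandwidth condition, but we require more moments and smoothness, and a kernel of the type suggested by Hall (1987). The third result shows that some addition to the conditions of BCG is necessary.

Section 2 defines the estimator and states the general results. Section 3 deals with particular heavy-tailed distributions, and Section 4 concludes. Appendix A contains the proofs.

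## 2 The estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $Z\in\mathbb R^{d-1}$, and put $T_\theta=U+\theta'Z$. Write $s_\theta$ for the density of $T_\theta$, $r_\theta$ for that of $(T_\theta,Y)$, and $f_\theta(y|t)=r_\theta(t,y)/s_\theta(t)$. Gradients are taken in $\theta$.

### 2.1 Semiparametric conditional likelihood

Define
$$\ell_i(\theta)=\log f_\theta(Y_i|T_{\theta,i}),\qquad \tilde l_n(\theta)=\frac1n\sum_i\ell_i(\theta),\qquad l(\theta)=E\ell_1(\theta).$$
The target $\theta_0$ is the maximiser of $l$ over a compact set $\Theta$. Under (1), the true parameter maximises $l$ by Jensen's inequality. Set
$$\psi_i=\nabla\ell_i(\theta_0),\quad \bar\psi_n=\frac1n\sum_i\psi_i,\quad J=-\nabla^2l(\theta_0),\quad \Omega=E\psi_1\psi_1',\quad \Sigma=J^{-1}\Omega J^{-1}.$$

### 2.2 Maximum conditional likelihood estimation

For $h=(h_1,h_2)$ and $K_b(u)=K(u/b)/b$, let
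$$\hat\ell_i(\theta,h)=\log\frac{\sum_{j\ne i}K_{h_1}(T_{\theta,i}-T_{\theta,j})K_{h_2}(Y_i-Y_j)}{\sum_{j\ne i}K_{h_1}(T_{\theta,i}-T_{\theta,j})},\qquad \hat l_n=\frac1n\sum_i\hat\ell_i .$$
Let $\hat\theta(h)$ be any maximiser of $\hat l_n(\cdot,h)$ over $\Theta$. The joint estimator is any
$$(\hat\theta_n,\hat h)\in\arg\max\{\hat l_n(\theta,h):\ \theta\in\Theta,\ h\in[1/n,n]^2\}.\tag{3}$$
Put $\hat J=-\nabla^2\hat l_n$ and $\hat\Omega=n^{-1}\sum_i\nabla\hat\ell_i\nabla\hat\ell_i'$. We estimate $\Sigma$ by $\hat\Sigma=\hat J^{-1}\hat\Omega\hat J^{-1}$, evaluated at the fitted index and the bandwidths used.

### 2.3 Main results

We use four conditions.

**C1:** $X$ has moments of all orders. Given $Z=z$, the variables $U$ and $(U,Y)$ have three times continuously differentiable densities $q_1(\cdot|z)$ on $\mathbb R$ and $q_2(\cdot|z)$ on $\mathbb R^2$. The first is positive. The second is positive on $\mathbb R\times\mathcal Y$ and zero elsewhere, for a fixed open interval $\mathcal Y$. For $q=q_1,q_2$ and every partial derivative $\partial q$ of order at most three, $E\sup_v|\partial q(v|Z)|^2<\infty$, and $\partial q/q$ evaluated at the observation has moments of all orders.

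**C2:** Either the density $f_Y$ of $Y$ satisfies $\max\{f_Y(y),f_Y(-y)\}=y^{-\alpha-1+o(1)}$ as $y\to\infty$, for some $\alpha\in(0,\infty)$, or $Y$ has moments of all orders, in which case we set $\alpha=\infty$.

**C3:** The maximiser $\theta_0$ is unique and interior to $\Theta$, and $J$ is positive definite.

**C4:** $K$ is a positive, symmetric, infinitely differentiable density. Every derivative of $\log K$ of order at least one is bounded. The function $-uK'(u)/K(u)$ is nonnegative, tends to infinity as $u\to\infty$, and is bounded by $C\log^C(2+|u|)$ for some $C$.

Condition C1 allows discrete components in $Z$. An example for C4 is
$$K(u)=(2\pi e)^{-1/2}\exp\{-\tfrac12(\operatorname{arsinh}u)^2\}.$$
Gaussian and compactly supported kernels are excluded.

Define
$$\gamma=\frac{\alpha}{\alpha+1},\qquad \kappa=\frac{\gamma}{4+2\gamma}=\frac{\alpha}{6\alpha+4},\qquad \rho(h)^2=h_1^4+h_2^4+(1+nh_1h_2)^{-\gamma},$$
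with $\gamma=1$ and $\kappa=1/6$ if $\alpha=\infty$. The minimum of $\rho^2$ has order $n^{-4\kappa}$, and this order is attained at $h^*=(n^{-\kappa},n^{-\kappa})$. For $\delta>0$, let
$$\mathcal H_\delta=\{h\in(0,\infty)^2:\rho(h)\le n^{-\delta}h_1\}.$$

Following Erdős et al. (2013), we write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $\varepsilon,D>0$ we have $P(|\xi|>n^\varepsilon\zeta)\le n^{-D}$ for large $n$. Such a bound holds *simultaneously* over a set of parameters if the union over that set can be taken inside the probability.

**Theorem 1.** *Assume C1–C4 and fix $\delta>0$. Simultaneously for $h\in\mathcal H_\delta$,*
$$\hat\theta(h)-\theta_0=J^{-1}\{\bar\psi_n+b_n(h)\}+O_\prec\Big\{\frac{\rho}{h_1}\big(n^{-1/2}+\rho^2\big)\Big\},\tag{4}$$
*where $b_n(h)=E\nabla\hat l_n(\theta_0,h)\prec\rho^2$. Moreover, $\hat\Sigma-\Sigma\prec\rho/h_1$.*

For $h_j=n^{-\nu_j}$, Theorem 1 gives root-$n$ normality whenever
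$$\nu_1,\nu_2>1/8,\qquad \nu_1<2\nu_2,\qquad \gamma(1-\nu_1-\nu_2)>\max(1/2,2\nu_1).$$
Our main result needs no bandwidth condition.

**Theorem 2.** *Assume C1–C4. The estimator (3) satisfies $\hat h_j\prec n^{-\kappa}$ and $1/\hat h_j\prec n^{\kappa}$ for $j=1,2$, and*
$$\hat\theta_n-\theta_0=J^{-1}\bar\psi_n+O_\prec(n^{-4\kappa}),\qquad \hat\Sigma-\Sigma\prec n^{-\kappa}.\tag{5}$$
*In particular, if $\alpha>2$,*
$$\sqrt n(\hat\theta_n-\theta_0)\to\mathcal N(0,\Sigma)\quad\text{in distribution}.$$
*If in addition (1) holds, then $\Sigma=J^{-1}$ and $\hat\theta_n$ is semiparametrically efficient.*

## 3 Application to heavy-tailed distributions

### 3.1 Sharpness of the threshold

Fix $\alpha\in(0,\infty)$, and let $\pi_\alpha$ be the Student density with $\alpha$ degrees of freedom. Choose three infinitely differentiable functions:

- a positive density $s$, equal to $t/20$ on $[1,4]$ and proportional to $e^{-|t|}$ for large $|t|$;
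- a nonzero function $\chi$ supported in $[2,3]$, with $0\le\chi\le s/2$;
- a nonzero function $G$ supported in $[-1,0]$.

Let $U$ have density $s$, and let
$$P(Z=\pm1\mid U)=\tfrac12\{1\pm\chi(U)/s(U)\},\qquad Y=G(U)+\xi,\tag{6}$$
where $\xi\sim\pi_\alpha$ is independent of $X$. Take $\Theta=[-1,1]$. Model (1) holds with $\theta_0=0$.

**Theorem 3.** *Model (6) satisfies C1–C3. For every kernel satisfying C4 there is a constant $c_*>0$ with the following properties.*

*(a) The joint estimator satisfies*
$$\hat\theta_n-\theta_0-J^{-1}\bar\psi_n=\{c_*+o_P(1)\}(n\hat h_1\hat h_2)^{-\gamma}=n^{-4\kappa+o_P(1)}.$$
*Hence $\sqrt n(\hat\theta_n-\theta_0)\to+\infty$ in probability if $\alpha<2$.*

*(b) Let $h_j=n^{-\nu_j}$ satisfy (2), and suppose that $\nu=\gamma(1-\nu_1-\nu_2)$ lies in $(2\nu_1,1/2)$. Then $n^{\nu}\{\hat\theta(h)-\theta_0\}\to c_*$ in probability.*

For example, take $\alpha=3$, $h_1=n^{-1/7}$ and $h_2=n^{-2/7}$. Then (2) holds, but $\hat\theta(h)$ converges only at rate $n^{-3/7}$, so the conclusion of Theorem 3 of BCG fails. In the same model, the joint estimator is efficient.

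### 3.2 The logarithmic scale

BCG fit their insurance data on the logarithmic scale. Replacing $Y$ by $\log Y$ adds to $\ell_i$ a term that does not depend on $\theta$, so $\theta_0$, $\psi_i$ and $\Sigma$ are unchanged. Theorem 2 with $\alpha=\infty$ therefore gives the following.

**Corollary 1.** *Let $Y>0$, and suppose that $\log Y$ has moments of all orders. Assume C4, and assume C1 and C3 for $(X,\log Y)$. Then the joint estimator computed from $\log Y$ satisfies $\hat\theta_n-\theta_0=J^{-1}\bar\psi_n+O_\prec(n^{-2/3})$. It is efficient under (1), whatever the tail index of $Y$.*

For example, let $U$ be normal and independent of $Z$, let $Z$ have all moments, and let $\log Y=G(T_{\theta_0})+\sigma(T_{\theta_0})\xi$ with $\xi$ independent of $X$. Suppose that $G$ and $\sigma$ have bounded continuous derivatives of orders one to three, and that $\inf\sigma>0$. Direct differentiation verifies C1 when $\xi$ is normal, log-exponential or logistic, and $\log Y$ then has all moments. Subject to C3, this covers lognormal, Weibull and Champernowne conditional laws, including some with infinite mean.

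## 4 Conclusions

Under C1–C4, joint maximisation gives root-$n$ inference without trimming when the response has tail index above two. Below two, the sparse observations in the tails can create a bias that dominates the sampling error. The threshold concerns this estimator on the chosen response scale, and a transformation can remove it. We have not settled the boundary case $\alpha=2$, and our proofs do not cover the Gaussian kernel.

## Appendix A Proofs of Theorems 1–3

Conditions C1–C4 are in force. The constants $c,C$ may change from line to line, and $O(n^{-D})$ means that the bound holds for every $D$. Bounds are uniform over the stated ranges of their arguments. Unless restricted, $\theta$ ranges over a fixed ball containing the unit neighbourhood of $\Theta$.

We may assume that $\delta\le1/4$. Put $\mathcal L_\delta=[1/n,n^{-\delta}]^2$. For large $n$, every $h\in\mathcal H_\delta$ lies in $\mathcal L_\delta$ and satisfies $nh_1h_2\ge n^\delta$. Note also that $\rho\ge cn^{-1/3}$ and $\rho\ge h_1^2$.

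By Markov's inequality, $\|\xi\|_k\prec\zeta$ for all $k$ implies $\xi\prec\zeta$ for deterministic $\zeta$. By the Cauchy–Schwarz inequality, the converse holds if $\zeta\ge n^{-C}$ and each moment of $\xi$ grows at most polynomially.

By C4, $K$ is nonincreasing on $[0,\infty)$ and $|\log K(u)|\le C\log^C(2+|u|)$. Also, for each $D$,
$$K(u/M)\ge M^DK(u)\quad\text{whenever }M\ge1\text{ and }|u|/M\ge u_D.\tag{7}$$
In particular, $K$ decays faster than any power.

Let $R(\theta,h)=l(\theta)-E\hat l_n(\theta,h)$. This is the Kullback–Leibler risk of the conditional density estimator based on $n-1$ observations, so $R\ge0$. Also, $b_n(h)=-\nabla R(\theta_0,h)$. Lemmas 4–6 establish the following bounds, simultaneously over the ranges shown. Here $N$ is a fixed neighbourhood of $\theta_0$.
$$\hat l_n-l+R\prec n^{-1/2}\quad\text{on }\Theta\times[1/n,n]^2;\tag{8}$$
$$\hat l_n-\tilde l_n+R\prec n^{-1/2}\rho,\qquad R+|\nabla R|\prec\rho^2\quad\text{on }\Theta\times\mathcal L_\delta;\tag{9}$$
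$$R\ge c\min(1,h_1^4+h_2^4)\ \text{ on }N\times[1/n,n]^2,\qquad \rho^2\prec R\ \text{ on }N\times\mathcal L_\delta;\tag{10}$$
$$\nabla\hat l_n(\theta_0,h)-\bar\psi_n-b_n(h)\prec n^{-1/2}\rho/h_1\quad\text{on }\mathcal H_\delta;\tag{11}$$
$$|\hat J-J|+|\hat\Omega-\Omega|\prec\rho/h_1+|\theta-\theta_0|\quad\text{on }\Theta\times\mathcal H_\delta.\tag{12}$$

**Proof of Theorem 1.** By C3 and Lemma 1, $l(\theta_0)-l(\theta)\ge c|\theta-\theta_0|^2$ on $\Theta$. Write $\hat\theta=\hat\theta(h)$. Comparing the criterion at $\hat\theta$ and $\theta_0$, and using (8), (9) and $R\ge0$, we get $|\hat\theta-\theta_0|^2\prec\rho^2+n^{-1/2}$.

Thus $\hat\theta$ is interior with probability $1-O(n^{-D})$, and (12) gives
$$0=\nabla\hat l_n(\theta_0,h)-\{J+O_\prec(\rho/h_1+|\hat\theta-\theta_0|)\}(\hat\theta-\theta_0).$$
By (9), $b_n\prec\rho^2$. Hence (11) gives $|\hat\theta-\theta_0|\prec n^{-1/2}+\rho^2\le C\rho/h_1$. Substituting this bound and (11) in the display proves (4). The assertion on $\hat\Sigma$ follows from (12). ⊠

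**Proof of Theorem 2.** Compare $(\hat\theta_n,\hat h)$ with $(\theta_0,h^*)$. By (8) and (9),
$$c|\hat\theta_n-\theta_0|^2+R(\hat\theta_n,\hat h)\prec n^{-4\kappa}+n^{-1/2}.$$
By the first part of (10), with probability $1-O(n^{-D})$ we have $\hat\theta_n\in N$ and $\hat h\in\mathcal L_{\kappa/2}$.

Now compare $(\hat\theta_n,\hat h)$ with $(\hat\theta_n,h^*)$. The term $\tilde l_n(\hat\theta_n)$ cancels, so (9) and (10) give
$$\rho(\hat h)^2\prec n^{-4\kappa}+n^{-1/2}\rho(\hat h).$$
Hence $\rho(\hat h)\prec n^{-2\kappa}$. This implies $\hat h_j\prec n^{-\kappa}$ and $n^{1-2\kappa}\prec1+n\hat h_1\hat h_2$, and therefore $1/\hat h_j\prec n^\kappa$.

It follows that $\rho(\hat h)/\hat h_1\prec n^{-\kappa}$, so Theorem 1 applies with $\delta=\kappa/2$. Since $\kappa\le1/6$, it gives (5). The normal limit follows because $4\kappa>1/2$ exactly when $\alpha>2$.

Finally, the representation in the proof of Lemma 1 gives, as in Lemma 3 of BCG,
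$$\nabla r_\theta=-\partial_t\{r_\theta E(Z|T_\theta=t,Y=y)\},\qquad \nabla s_\theta=-\partial_t\{s_\theta E(Z|T_\theta=t)\}.$$
Under (1), the two conditional expectations agree at $\theta_0$. Therefore
$$\psi=\{Z-E(Z|T_{\theta_0})\}\,\partial_t\log f_{\theta_0}(Y|t)\big|_{t=T_{\theta_0}},$$
which is the efficient score (Ma and Zhu, 2013, equation (2.2)). By C1 and Fubini's theorem, $\int\partial r_\theta\,dy=\partial s_\theta$ for almost every $t$ and every derivative in $(\theta,t)$ of order at most two. Thus $\int\nabla^2\{f_\theta(y|T_\theta)\}\,dy=0$ almost surely, and (1) yields $J=\Omega$. ⊠

**Proof of Theorem 3.** Conditions C1 and C2 hold because $G$ is bounded, and the logarithms of $s\pm\chi$ and $\pi_\alpha$ have bounded derivatives of all positive orders.

If $l(\theta)=l(0)$, the equality case of Jensen's inequality shows that $G(U)$ is a function of $U+\theta Z$. Then $G(t-\theta)=G(t+\theta)$ for all $t$, which forces $\theta=0$. Also,
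$$J=E\{\operatorname{Var}(Z|U)G'(U)^2\}\int(\pi_\alpha')^2/\pi_\alpha>0.$$
This proves C3.

Lemma 7 gives $J^{-1}b_n(h)=\{c_*+o(1)\}(nh_1h_2)^{-\gamma}$ uniformly on $\mathcal H_\delta$. In (a), the remainder in (4) is $O_\prec(n^{-\kappa-1/2}+n^{-5\kappa})$. This is smaller than $n^{-4\kappa}$ by a power of $n$, since $\kappa<1/6$. In (b), $\rho^2\asymp n^{-\nu}$ and $\rho/h_1\asymp n^{\nu_1-\nu/2}$, so (4) applies and its bias term dominates. ⊠

We now prove the lemmas. Part (b) of the first one derives pointwise bounds similar to those assumed by Berrett et al. (2019).

**Lemma 1.** *Let $p$ be $s_\theta$ or $r_\theta$, and let $V$ have density $p$.*

*(a) The function $p$ is three times continuously differentiable in $(\theta,v)$. For derivatives of order at most three, $(\partial p/p)(V)$ has bounded moments of all orders. So do $\log p(V)$, $\ell_i(\theta)$ and the first three derivatives of $\ell_i$.*

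*(b) The function $p$ is bounded. For every $k\ge3$, its derivatives in $v$ of order at most two satisfy $|\partial p|\le C_kp^{1-1/k}$. For fixed $A,c>0$, if $p(v)\ge n^{-A}$, then $|v|\le n^C$ and $p(w)/p(v)\to1$ uniformly for $|w-v|\le n^{-c}$.*

*(c) As $u\to0$, $P\{r_\theta(T_\theta,Y)\le u\}=u^{\gamma+o(1)}$ and $P\{s_\theta(T_\theta)\le u\}\le u^{1+o(1)}$.*

*Proof.* We have $r_\theta(t,y)=Eq_2(t-\theta'Z,y|Z)$, and similarly for $s_\theta$. Condition C1 permits differentiation under the expectation. Thus $(\partial p/p)(V)$ is the conditional expectation, given $V$, of a monomial in $Z$ times one of the ratios in C1. Jensen's and Hölder's inequalities bound its moments, and the chain rule then bounds those of the derivatives of $\ell_i$.

For (b), the functions $p^{1/k}\,\partial p/p$, with $\partial$ of order zero, one or two, have bounded $W^{1,k}$ norms on $\{p>0\}$ by these moment bounds. Morrey's inequality bounds their suprema. In particular, $p^{1/k}$ is Lipschitz, and taking $k$ large gives the assertion on $p(w)/p(v)$. If $p(v)\ge n^{-A}$, the ball of radius $1/n$ around $v$ therefore has probability at least $cn^{-A-2}$. Since $V$ has a moment of positive order, $|v|\le n^C$.

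For (c), note that
$$P\{r_\theta(V)\le u\}\le P(|T_\theta|>u^{-\varepsilon})+P(|Y|>y)+4yu^{1-\varepsilon}.$$
Take $y=u^{\gamma-1}$, or $y=u^{-\varepsilon}$ if $\alpha=\infty$, to get the upper bound. The same argument applies to $s_\theta$. These bounds and (b) also control the moments of $\log p(V)$ and $\ell_i$.

For the lower bound with $\alpha<\infty$, use $r_\theta(V)\le\int|\partial_tr_\theta(t,Y)|\,dt=f_Y(Y)\zeta$. Here $\zeta=E\{|\partial_tr_\theta/r_\theta|(V)\mid Y\}$ has bounded moments of all orders. Therefore
$$P\{r_\theta(V)\le u\}\ge P\{f_Y(Y)\le u^{1+\varepsilon}\}-P(\zeta>u^{-\varepsilon})\ge u^{\gamma(1+\varepsilon)+o(1)}.$$
If $\alpha=\infty$, tightness gives $\sup r_\theta\ge c$, so for small $u$ the continuous function $r_\theta$ takes the value $u/2$. On a disc of radius $c_ku^{1/k}$ around such a point it lies in $[u/4,u]$. This gives the lower bound $c_ku^{1+2/k}$ for every $k$. ⊠

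The next lemmas study the effect of adding one observation, a device from geometric probability (Penrose and Yukich, 2001). We treat the numerator and denominator together. For $m=1$, let $V_i=T_{\theta,i}$ and $p=s_\theta$. For $m=2$, let $V_i=(T_{\theta,i},Y_i)$ and $p=r_\theta$. Use the maximum norm on $\mathbb R^m$, and put
$$H=\operatorname{diag}(h_1,\dots,h_m),\quad \mathbb K(u)=\prod_{j\le m}K(u_j),\quad W(v,w)=\mathbb K\{H^{-1}(v-w)\},\quad \mu(v)=np(v)\det H.$$
Then
$$\hat l_n-\tilde l_n=\frac{\Phi_2-\Phi_1}{n},\qquad \Phi_m=\sum_{i}\log\frac{\sum_{j\ne i}W(V_i,V_j)}{\mu(V_i)}.$$
Using only $V_1,\dots,V_{n-1}$, define
$$S(v)=\sum_{j<n}W(v,V_j),\qquad S_i=\sum_{j<n,\,j\ne i}W(V_i,V_j),\qquad Q(v)=\sum_{i<n}\log\Big\{1+\frac{W(V_i,v)}{S_i}\Big\}.$$
With $\mu$ held fixed, adding the point $V_n=v$ increases $\Phi_m$ by $1+a_m(v)$, where
$$a_m(v)=\log\{S(v)/\mu(v)\}+Q(v)-1.$$
Let $B(v)=\{w:|H^{-1}(w-v)|\le n^{\delta/2}\}$, and let $Q_{\rm out}(v)$ be the part of $Q(v)$ with $V_i\notin B(v)$. Put $L(v)=\log(n+|v|+\max_{i<n}|V_i|)$. Since $V$ has a moment of positive order, $\|L(v)\|_k\le C_k\log(n+|v|)$.

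**Lemma 2.** *(a) For $h\in[1/n,n]^2$, $|\log S(v)|+Q(v)\le CL(v)^C$.*

*(b) For $h\in\mathcal L_\delta$ and $\mu(v)\ge n^{-\delta/8}$, $Q_{\rm out}(v)\prec n^{-\delta/4}/\mu(v)$.*

*Proof.* (a) Every weight satisfies $|\log W|\le CL(v)^C$. This bounds $|\log S(v)|$ and each single term of $Q(v)$.

To sum the terms we use a partition, in the spirit of Stone (1977). Divide $\mathbb R$ into $[0,1)$, the intervals $[2^j,2^{j+1})$ for $j\ge0$, and their reflections. If $u,u'$ lie in the same interval, then $|u-u'|\le\max(1,|u|)$, so $K(u-u')\ge cK(u)$.

Classify the points $H^{-1}(V_i-v)$ by products of these intervals, which we call cells. At most $CL(v)^2$ cells are occupied. Two points in one cell satisfy $W(V_i,V_j)\ge cW(V_i,v)$. So a cell with $k\ge2$ points contributes at most $Ck/(k-1)$ to $Q(v)$, and a cell with one point contributes at most $CL(v)^C$.

(b) Fix $\varepsilon<\delta/2$, and split each interval into $M=\lceil n^\varepsilon\rceil$ equal parts. If $V_i\notin B(v)$, some coordinate of $H^{-1}(V_i-v)$ exceeds $n^{\delta/2}$ in absolute value. If $V_j$ shares its refined cell, apply (7) in this coordinate to get $W(V_i,V_j)\ge cM^DW(V_i,v)$. Such indices $i$ contribute $O(n^{-D})$ in total. At most $CM^2L(v)^2$ other indices remain.

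For one of these, consider the box around $v$ that extends $n^{\delta/4}$ bandwidths in the large coordinate and, if $m=2$, one bandwidth in the other. For $V_j$ in this box we have $j\ne i$ and $W(V_i,V_j)\ge cW(V_i,v)$. This is because $(\log K)'(u)$ is bounded, and is $O(|u|^{-1}\log^C|u|)$ for large $|u|$.

There are only $m$ such boxes. By Lemma 1(b) and Chernoff's inequality, each contains at least $cn^{\delta/4}\mu(v)$ points with probability $1-O(n^{-D})$. Each remaining term is then at most $Cn^{-\delta/4}/\mu(v)$. Since $\varepsilon$ is arbitrary, (b) follows. ⊠

Let $\eta=\max(h_1,h_2)$, $\mathbb K_H(v)=\mathbb K(H^{-1}v)/\det H$ and $\bar p=\mathbb K_H*p$. Define the relative bias $\beta=\bar p/p-1$ on $\{p\ge n^{-2}\}$, and set $\beta=0$ elsewhere.

**Lemma 3.** *Let $h\in\mathcal L_\delta$. Then $\sup|\beta|\prec\eta^2$. For fixed $\varepsilon>0$ and $\mu=\mu(v)\ge n^\varepsilon$,*
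$$|\log\{S(v)/\mu\}|+|Q(v)-1|\prec\eta^2+\mu^{-1/2},\tag{13}$$
$$E\log\frac{S(v)}{\mu}=\log\{1+\beta(v)\}+O_\prec(\mu^{-1}),\qquad EQ(v)=\Big(\mathbb K_H*\frac1{1+\beta}\Big)(v)+O_\prec(\mu^{-1}).\tag{14}$$

*Proof.* Taylor's formula, the symmetry of $K$ and Lemma 1(b) give
$$|\bar p(v)-p(v)|\le C_k\eta^2\int\mathbb K(u)|u|^2\{p(v)^{1/k}+\eta|u|\}^{k-1}du.$$
Taking $k$ large proves the first assertion.

For $w\in B(v)$ we have $\mu(w)\asymp\mu\le Cn$ and $p(w)\ge n^{-2}$. Let $S^\circ(w)$ be a sum of $n-1$ or $n-2$ independent copies of $W(w,V)$. Its mean is $\mu(w)\{1+\beta(w)\}\{1+O(1/n)\}$. The variable $\zeta=S^\circ(w)/ES^\circ(w)-1$ has mean zero and variance $O(1/\mu)$, and Bernstein's inequality gives $\zeta\prec\mu^{-1/2}$.

On the event $|\zeta|\le1/2$,
$$\log S^\circ=\log ES^\circ+\zeta+O(\zeta^2),\qquad \log\Big\{1+\frac{W(w,v)}{S^\circ}\Big\}=\frac{W(w,v)}{ES^\circ}\{1-\zeta+O(\zeta^2+\mu^{-1})\}.$$
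By Lemma 2(a), the complementary event contributes $O(n^{-D})$ to expectations. The first expansion gives both assertions on $S(v)$.

Take expectations in the second expansion and integrate against $(n-1)p(w)\,dw$ over $B(v)$. Together with Lemma 2(b) and the rapid decay of $K$, this gives the formula for $EQ(v)$.

Conditioning on each $V_i$ and taking a union bound, we also obtain
$$Q(v)-Q_{\rm out}(v)=\{1+O_\prec(\eta^2+\mu^{-1/2})\}\sum_{i<n:\,V_i\in B(v)}\frac{W(V_i,v)}{\mu(V_i)}.$$
The last sum has mean $1+O(1/n)$, and its terms are independent, nonnegative and at most $C/\mu$. Bernstein's inequality completes the proof of (13). ⊠

**Lemma 4.** *The bounds (8) and (9) hold. Moreover, $n^{-1}\sum_i(\hat\ell_i-\ell_i)^2\prec\rho^2$ for $h\in\mathcal L_\delta$.*

*Proof. Fluctuations.* Let $\Phi_m^{(i)}$ be obtained by replacing $V_i$ with an independent copy. The moment form of the Efron–Stein inequality (Boucheron et al., 2005, Theorem 2, with Jensen's inequality) states that, for $k\ge2$,
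$$\|\Phi_m-E\Phi_m\|_k\le C_k\Big\|\sum_i(\Phi_m-\Phi_m^{(i)})^2\Big\|_{k/2}^{1/2}.$$
Each increment is a difference of two variables distributed as $a_m(V_n)$. Lemmas 1 and 2(a) give $\|a_m(V_n)\|_k\prec1$. Since $\tilde l_n-l\prec n^{-1/2}$, this proves (8) at each $(\theta,h)$.

Now let $h\in\mathcal L_\delta$, and put $\omega=\min(1,1/\mu)$. By Lemma 1(c),
$$E\omega(V)=\int_0^1P\{\mu(V)<1/x\}\,dx\prec(1+nh_1h_2)^{-\gamma}\le\rho^2\tag{15}$$
for both values of $m$. Use (13) on $\mathcal D=\{\mu\ge n^\varepsilon\}$, and Lemma 2(a) on its complement, where $\omega\ge n^{-\varepsilon}$. Since $\varepsilon$ is arbitrary,
$$|a_m(V_n)|+|\log\{S(V_n)/\mu(V_n)\}|\prec\eta^2+\omega(V_n)^{1/2}.$$
By Bernstein's inequality, $\sum_i\omega(V_i)\prec n\rho^2$. This proves the last assertion of the lemma. With the Efron–Stein inequality, it also proves the first bound in (9) at each $(\theta,h)$.

*The mean.* By (15), $P\{\mu(V)<2n^\varepsilon\}\prec n^\varepsilon\rho^2$. If $\mu(v)\ge2n^\varepsilon$, then $B(v)\subset\mathcal D$. Hence $\int_{\mathcal D^c}(p+\bar p)\prec n^\varepsilon\rho^2$. Apply (14) on $\mathcal D$, and Hölder's inequality with a large exponent on $\mathcal D^c$:
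$$n^{-1}E\Phi_m=\int_{\mathcal D}\beta p+O_\prec(n^\varepsilon\rho^2)=\int_{\mathcal D^c}(p-\bar p)+O_\prec(n^\varepsilon\rho^2).$$
Thus $R\prec\rho^2$.

*The gradient of the mean.* Write $\dot p=\nabla p$, and differentiate $E\Phi_m=\int\Phi_m\prod_ip(v_i)\,dv_i$. The moment bounds in Lemmas 1(a) and 2(a) justify differentiation under the integral.

The explicit dependence of $\Phi_m$ on $p$ contributes $-n\int\dot p=0$. The score $(\dot p/p)(V_n)$ is centred and independent of the other points, so only the increment due to $V_n$ contributes to its product with $\Phi_m$. By symmetry,
$$n^{-1}\nabla E\Phi_m=\int\dot p(v)\,Ea_m(v)\,dv.\tag{16}$$
On $\mathcal D$, (14) gives $Ea_m=\beta-\mathbb K_H*\beta+O_\prec(\eta^4+\omega)$. By Hölder's inequality, Lemma 1(a) and (15), the right side of (16) equals
$$\int\dot p\,(\beta-\mathbb K_H*\beta)+O_\prec(n^\varepsilon\rho^2)=\int\beta\,(\dot p-\mathbb K_H*\dot p)+O_\prec(n^\varepsilon\rho^2).$$
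The second derivatives of $\dot p$ in $v$ have bounded $L^1$ norms, so $\|\dot p-\mathbb K_H*\dot p\|_{L^1}\le C\eta^2$. Hence $|\nabla R|\prec\rho^2$.

*Simultaneity.* Since $|K^{(k)}|\le C_kK$,
$$|\nabla^k\hat\ell_i|\le C_k\big(\max_j|Z_j|/h_1\big)^k,\qquad k\ge1.\tag{17}$$
By C4, the first derivatives in $h$ of $\hat\ell_i$, $\nabla\hat\ell_i$ and $\nabla^2\hat\ell_i$ are bounded by
$$n^C(1+\max_j|X_j|)^C\log^C(n+\max_j|Y_j|).$$
Also, $\sup_\theta|\nabla\ell_i|$ has all moments, by Lemma 1(a) and Morrey's inequality. So the functions in (8), (9), (11) and (12) have Lipschitz constants $O_\prec(n^C)$. A union bound over a net of polynomial size makes their pointwise bounds simultaneous. ⊠

**Lemma 5.** *The bounds (10) hold.*

*Proof. Smoothing error.* We omit the subscript $\theta$. Let $\hat r$, $\hat s$ and $\hat f=\hat r/\hat s$ be the kernel estimators based on $n-1$ observations, and put $\bar r=E\hat r$ and $\bar s=E\hat s$. For $h_1\ge1/n$ we have $E\hat s(t)^2\le C(1+h_1)^{-2}$. The inequalities of Cauchy–Schwarz and Pinsker give
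$$\iint s\,|\bar sf-\bar r|\,dy\,dt\le E\int s\hat s\,\|f(\cdot|t)-\hat f(\cdot|t)\|_{L^1}dt\le\frac{C\sqrt R}{1+h_1}.\tag{18}$$

Put $g_t(y)=f(y|t)/\{1+f(y|t)\}$. The left side of (18) is at least $\iint s\,g\,(\bar sf-\bar r)$. By symmetrisation, this equals
$$\frac12\int s(t)s(t')K_{h_1}(t-t')K_{h_2}(y-y')\{g_t(y)-g_{t'}(y')\}\{f(y|t)-f(y'|t')\},$$
where the integral is over all four variables. The map $x\mapsto x/(1+x)$ is increasing and 1-Lipschitz on $[0,\infty)$. So the last expression is at least
$$\frac12\iint s(t)s(t')K_{h_1}(t-t')\,\mathcal E(t,t')\,dt\,dt',\qquad \mathcal E(t,t')=\iint K_{h_2}(y-y')\{g_t(y)-g_{t'}(y')\}^2dy\,dy'.$$

The density $f_{\theta_0}(y|t)$ must depend on $t$. Otherwise $l(\theta)-l(\theta_0)=E\log(f_\theta/f_Y)\ge0$ for all $\theta$, contrary to C3. By continuity, there are a neighbourhood $N$ of $\theta_0$ and a rectangle $I\times I'$ on which $s$, $g$ and $|\partial_tg|$ are at least $c$ for all $\theta\in N$.

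Let tildes denote Fourier transforms in $y$. Plancherel's identity gives
$$2\pi\,\mathcal E(t,t')=\int\big\{|\tilde g_t|^2+|\tilde g_{t'}|^2-2\tilde K(h_2x)\operatorname{Re}(\tilde g_t\overline{\tilde g_{t'}})\big\}dx .$$
Since $K$ is a symmetric density with finite variance, $1+\tilde K\ge c$ and $1-|\tilde K(x)|\ge c\min(1,x^2)$. The integrand is therefore at least $c|\tilde g_t-\tilde g_{t'}|^2$, and also at least $c\min(1,h_2^2x^2)|\tilde g_t|^2$.

For $t,t'\in I$ we have $\|g_t-g_{t'}\|_{L^2}\ge c|t-t'|$, $\|g_t\|_{L^2}\ge c$ and $|\tilde g_t|\le1$. Hence $\mathcal E(t,t')\ge c\{|t-t'|^2+\min(1,h_2^2)\}$. Integrating over $I^2$ shows that the left side of (18) is at least $c\min(1,h_1^2+h_2^2)/(1+h_1)$. This proves the first part of (10).

*Sparse regions.* Let $h\in\mathcal L_\delta$, $\lambda=nh_1h_2$ and $0<\varepsilon\le\delta/4$. Consider
$$\mathcal A=\{(t,y):\ n^{-2/\gamma}<r(t,y)\le n^{-4\varepsilon}/\lambda,\quad s(t)\ge n^{-\varepsilon}/(nh_1)\}.$$
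Put $u=\min(1,n^{-4\varepsilon}/\lambda)$, so that $u\ge1/(nh_1)$. By Lemma 1(c),
$$P\{(T_\theta,Y)\in\mathcal A\}\ge n^{-o(1)}u^\gamma-n^{-2+o(1)}-\frac{n^{-\varepsilon+o(1)}}{nh_1}\ge n^{-o(1)}u^\gamma.$$

Fix $(t,y)\in\mathcal A$. By Lemma 1(b), some sample index lies within $h_1$ of $t$ with probability at least $cn^{-\varepsilon}$. The probability that some sample point lies within $n^\varepsilon$ bandwidths of $(t,y)$ in both coordinates is at most $Cn^{-2\varepsilon}$. So, with probability at least $cn^{-\varepsilon}$,
$$\hat f(y|t)\le CnK(n^\varepsilon)/h_2\le f(y|t)/4.$$
Since $R\ge E\iint s\,(\hat f^{1/2}-f^{1/2})^2$, we obtain $R\ge n^{-5\varepsilon-o(1)}(1+\lambda)^{-\gamma}$. As $\varepsilon$ is arbitrary, this and the first part give $\rho^2\prec R$. ⊠

**Lemma 6.** *The bounds (11) and (12) hold.*

*Proof.* We pass from values to derivatives by finite differences, as in the Landau–Kolmogorov inequalities. For $j\in\{1,2\}$ and $k>2$, choose constants $c_0,\dots,c_{k-1}$ such that $P^{(j)}(0)=\sum_xc_xP(x)$ for all polynomials $P$ of degree below $k$. For a unit vector $e$ and $\tau=n^{-\varepsilon}h_1$, put
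$$\Delta_jF(\theta)=\tau^{-j}\sum_{x=0}^{k-1}c_xF(\theta+x\tau e).$$
By (17) and Taylor's formula, if $k$ is large enough,
$$\Delta_j\hat\ell_i-\partial_e^j\hat\ell_i\prec\tau^{k-j}h_1^{-k}\le n^{-2}.$$
The same bound holds for the expectations.

Taylor's formula with integral remainder and Lemma 1(a) give $\Delta_j\ell_i-\partial_e^j\ell_i\prec\tau$. Using also the Marcinkiewicz–Zygmund inequality for centred averages, we get
$$(\Delta_1-\partial_e)(\tilde l_n-l)\prec n^{-1/2}\tau.$$
By Lemma 4, $\hat l_n-E\hat l_n$ and $\tilde l_n-l$ differ by $O_\prec(n^{-1/2}\rho)$ at each of the $k$ points. Their derivatives at $\theta_0$ therefore differ by $O_\prec\{n^{-1/2}(\rho/\tau+\tau)\}$. Since $\rho\ge h_1^2$ and $\varepsilon$ is arbitrary, this proves (11).

Lemma 4 also gives $\hat l_n-\tilde l_n\prec\rho^2$ and $n^{-1}\sum_i(\hat\ell_i-\ell_i)^2\prec\rho^2$. Applying $\Delta_2$ and $\Delta_1$, respectively, we obtain
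$$\nabla^2\hat l_n-\nabla^2\tilde l_n\prec\frac{\rho^2}{h_1^2}+h_1,\qquad \frac1n\sum_i|\nabla\hat\ell_i-\nabla\ell_i|^2\prec\frac{\rho^2}{h_1^2}.$$
By Lemma 1(a), the matrices $-\nabla^2\tilde l_n$ and $n^{-1}\sum_i\nabla\ell_i\nabla\ell_i'$ are within $O_\prec(n^{-1/2}+|\theta-\theta_0|)$ of $J$ and $\Omega$. This proves (12). Both bounds are simultaneous by the last step of the proof of Lemma 4. ⊠

**Lemma 7.** *In model (6) there is $c_0>0$ such that $b_n(h)=\{c_0+o(1)\}\lambda^{-\gamma}$, where $\lambda=nh_1h_2$, uniformly over $h\in\mathcal L_\delta$ with $\lambda\ge n^\delta$.*

*Proof.* At $\theta=0$ we have $\dot s(t)=-\chi'(t)$ and $\dot r(t,y)=-\chi'(t)\pi_\alpha(y)$. By (16),
$$b_n(h)=\int_2^3\chi'(t)\Big\{Ea_1(t)-\int\pi_\alpha(y)Ea_2(t,y)\,dy\Big\}dt.\tag{19}$$
Since $s$ is linear on $[1,4]$, the relative bias for $m=1$ is $O(n^{-D})$ on $[3/2,7/2]$. Thus (14) gives $Ea_1(t)\prec1/(nh_1)\le n^{-\delta}/\lambda$, which is negligible.

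For $m=2$ and $v=(t,y)$ with $t\in[2,3]$, we have $\mu=\mu(v)=\lambda s(t)\pi_\alpha(y)$. Put $\varepsilon=\delta/20$, and split the integral over $y$ into three regions.

*The region $\lambda\pi_\alpha(y)>n^\varepsilon$.* For $(t',y')\in B(v)$, the linearity of $s$ gives
$$1+\beta(t',y')=(K_{h_2}*\pi_\alpha)(y')/\pi_\alpha(y')+O(n^{-D}).$$
By (14), $Ea_2(t,y)$ is then a function of $y$ alone plus $O_\prec(1/\mu)$. That function contributes nothing to (19), since $\int\chi'=0$. The region has length $O\{(\lambda n^{-\varepsilon})^{1-\gamma}\}$, so the remainder contributes $O_\prec(\lambda^{-\gamma}n^{-\varepsilon(1-\gamma)})$.

*The region $\lambda\pi_\alpha(y)<n^{-\varepsilon}$.* Lemma 2(a) gives $|Ea_2(t,y)|\le C\log^C(n+|y|)$. The contribution is $O_\prec(\lambda^{-\gamma}n^{-\varepsilon\gamma})$.

*The intermediate region.* Define
$$\Lambda(x)=\int_{\mathbb R^2}\{1-e^{-x\mathbb K(u)}\}du,\qquad \varphi(z)=(1-z)e^{-z},\qquad \Psi(\mu)=\int_0^\infty\{\varphi(\mu x)-\varphi(\mu\Lambda(x))\}\frac{dx}x.$$
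We have $c\min(1,x)\le\Lambda(x)<x$, and $\Lambda(x)=x+O(x^2)$ near zero. By C4, $\Lambda(x)\ge\exp\{c(\log x)^c\}$ for large $x$. We claim that, in this region,
$$Ea_2(v)=\Psi(\mu)+O_\prec(n^{\varepsilon-\delta/4}).\tag{20}$$

By Lemma 2(b), $EQ_{\rm out}$ is within this error. Frullani's formula $\log(b/a)=\int_0^\infty(e^{-ax}-e^{-bx})\,dx/x$ shows that $1+Ea_2(v)-EQ_{\rm out}(v)$ equals
$$\int_0^\infty\Big[e^{-\mu x}-Ee^{-xS(v)}+(n-1)\int_{B(v)}p(w)\{1-e^{-xW(w,v)}\}Ee^{-xS^\circ(w)}dw\Big]\frac{dx}{x},\tag{21}$$
where $S^\circ(w)$ has $n-2$ terms.

Let $x_n=1/K(n^{\delta/4})$. For $x\le x_n$, (7) gives
$$x\int_{|u|>n^{\delta/2}}\mathbb K(u)\,du=O(n^{-D})\min(1,x),$$
and hence $\Lambda(x)\le Cn^\delta$. In model (6), $\log p$ is Lipschitz. For $w\in B(v)$ and $x\le x_n$, it follows that
$$nE\{1-e^{-xW(w,V)}\}=\mu\Lambda(x)\{1+O(n^{-\delta/2})\}.$$
For $w=v$, the same formula holds with $V$ restricted to $B(v)$. Since $\mu\Lambda(x)/n\le n^{-\delta/2}$, independence gives
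$$Ee^{-xS^\circ(w)}=\exp[-\mu\Lambda(x)\{1+O(n^{-\delta/2})\}],$$
and likewise for $S(v)$. For $x\le x_n$, the bracket in (21) is therefore
$$e^{-\mu x}-\varphi(\mu\Lambda(x))+O\{n^{-\delta/2}\min(1,\mu x)\}.$$
The error integrates to $O_\prec(n^{-\delta/2})$, because $\log x_n\prec1$.

For the range $x>x_n$, use
$$\int_{x_n}^\infty e^{-xS}\frac{dx}x\le Ce^{-x_nS/2}(1+|\log S|),\qquad \Lambda(x_n)\ge cn^{\delta/4}.$$
With the Cauchy–Schwarz inequality and Lemma 2(a), these show that this range contributes $O(n^{-D})$ to (21). It also contributes $O(n^{-D})$ to the integral of $e^{-\mu x}-\varphi(\mu\Lambda(x))$, because $|\varphi(z)|\le Ce^{-z/2}/z$ and $\int_1^\infty\Lambda(x)^{-1}dx/x<\infty$. Subtracting $1=\int_0^\infty\mu xe^{-\mu x}dx/x$ proves (20).

The intermediate region has $\pi_\alpha$-probability $O(n^{\varepsilon}\lambda^{-\gamma})$. So the error in (20) contributes $o(\lambda^{-\gamma})$ to (19).

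It remains to integrate $\Psi$. The stated properties of $\Lambda$ and the inequality $\gamma<1$ give
$$A_K=\int_0^\infty\{\Lambda(x)^{-\gamma}-x^{-\gamma}\}\frac{dx}{x}\in(0,\infty).$$
Writing the difference of the two values of $\varphi$ as an integral of $\varphi'$, we find
$$\int_0^\infty|\varphi(\mu x)-\varphi(\mu\Lambda(x))|\,\mu^{\gamma-1}d\mu\le C\{\Lambda(x)^{-\gamma}-x^{-\gamma}\}.$$
Fubini's theorem therefore applies, and it yields the absolutely convergent integral
$$\int_0^\infty\Psi(\mu)\mu^{\gamma-1}d\mu=-(1-\gamma)\Gamma(\gamma)A_K.$$

If $\xi\sim\pi_\alpha$, the variable $\pi_\alpha(\xi)$ has density $\{c_\alpha+o(1)\}x^{\gamma-1}$ as $x\to0$, with $c_\alpha>0$. In the intermediate region, $\pi_\alpha(y)\le n^{\varepsilon-\delta}\to0$. Changing variables from $y$ to $\mu$ in (19), we conclude that
$$\lambda^\gamma b_n(h)\to c_\alpha(1-\gamma)\Gamma(\gamma)A_K\int\chi'(t)s(t)^{-\gamma}dt.$$
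The last integral equals $\gamma\int\chi\,s'\,s^{-\gamma-1}$, which is positive. ⊠
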